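# THE SIZE OF THE CLUSTER IN GLOBAL OPTIMIZATION: THE SUBANALYTIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the boxes of width $\epsilon$ left by interval branch and bound with the midpoint test, in any fixed dimension. The objective may be any continuous subanalytic function whose set of minimizers has volume zero. Minimizers may be degenerate or non-isolated, and the minimum value is not assumed known. For an interval extension exactly of order $\alpha$, and almost every rotation and translation of an initial cube surrounding the minimizers, the count is $\epsilon^{-\kappa(\min\{\alpha,\alpha^*\})+o(1)}$. The piecewise linear function $\kappa$ and the critical order $\alpha^*$ are determined by the sublevel sets. Thus orders above $\alpha^*$ do not improve the exponent, and even exact ranges may leave an unbounded cluster. A short additional search lowers the exponent to $\kappa(\alpha)$, for every such initial cube.

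**Key words and phrases.** branch and bound, cluster problem, midpoint test, order of an interval extension, degenerate minimizer, subanalytic function.

## 1. Introduction and Basic Concepts

We are concerned with the problem

$$\text{enclose all global minimizers of } f(x) \quad\text{subject to } x\in\mathbf X, \tag{1}$$

where $\mathbf X\subset\mathbb R^n$ is a cube, scaled to have unit edges. The minimum is written $f^*$ and the set of minimizers $\mathcal X^*$.

Kearfott and Du [10] treated $n=1$, with an extension of order $\alpha$ and constant $K$. They showed that at most

$$\left\lfloor\sqrt{2K/\mu}\;\epsilon^{\alpha/2-1}\right\rfloor+1 \tag{2}$$

intervals of width $\epsilon$ remain on each side of the minimizer. They assumed that the minimizer is unique and is a bisection point, that $f''\ge\mu>0$ near it, and that the best upper bound equals $f^*$.

The multivariate version is in [6]. Neumaier [16] estimated the cluster through the volume of a sublevel set. Wechsung, Schaber and Barton [19] found thresholds for $K$, and Kannan and Barton [9] included constraints. These analyses use linear or quadratic growth at isolated minimizers, and usually take $f^*$ as known.

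Upper bounds from sample points are treated in [1], [7], [15] and [17]. In particular, [15] bounds the work by packing numbers of near-optimal sets, and [1] gives a nearly matching integral formula for Lipschitz bounds. In those settings, the error at the sample point is controlled at the same order as the error of the lower bound.

Here we determine the size of the cluster for every order and for arbitrary subanalytic degeneracy, using the upper bound which the algorithm actually finds (Theorem 1). The result holds for generic initial cubes, and it is two-sided when the extension is exactly of order $\alpha$. We also treat accurate upper bounds and show how to obtain them (Theorem 2).

For smooth functions, two new effects appear above order 2: the volume estimate can fail, and the midpoints can limit the useful order. Extensions of such orders are constructed in [4], [13] and [21].

Boxes are written in boldface. The width $w(\mathbf B)$ is the length of a longest edge, and $\operatorname{lb}$ denotes the left endpoint of an interval. Constants $c,C>0$ may depend on $f$, $n$ and the constants of the extension, but not on $\epsilon$ or on the level $t$ below. We write $u\asymp v$ for $cv\le u\le Cv$.

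### Objective functions and initial cubes.

To allow $\mathbf X$ to move, let $f$ be continuous on a closed ball or cube $D$. Take $f^*$ and $\mathcal X^*$ relative to $D$, and put

$$S(t)=\{x\in D: f(x)\le f^*+t\}.$$

"Subanalytic" will mean globally subanalytic; see [5]. We call $f$ *tame* if $\mathcal X^*$ has volume zero and

$$h/C_0\le f-f^*\le C_0h$$

for some continuous subanalytic $h:D\to[0,\infty)$ and some $C_0\ge1$. With $H(t)=\{x\in D:h(x)\le t\}$, we then have

$$H(t/C_0)\subset S(t)\subset H(C_0t). \tag{3}$$

Nonconstant functions analytic near $D$ are tame. So are functions built from analytic ones with absolute values, maxima and minima, if $\mathcal X^*$ has volume zero. So is every $C^2$ function whose global minimizers are interior and have positive definite Hessians: take $h=\operatorname{dist}(\cdot,\mathcal X^*)^2$.

A *placement* is a pair $(R,a)\in SO(n)\times\mathbb R^n$. It gives the initial cube $\mathbf X=a+R[0,1]^n$, and boxes have edges parallel to those of $\mathbf X$. Equivalently, one minimizes $f(a+Ry)$ over $[0,1]^n$.

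The placement, or the cube, is *admissible* if $S(t)\subset\mathbf X\subset D$ for some $t>0$. This holds if $\mathbf X=D$, and also if $\mathbf X\subset D$ contains $\mathcal X^*$ in its interior. Sets of placements are measured by Haar probability measure times Lebesgue measure.

### Inclusion functions.

An inclusion function $\mathbf F$ has *order* $\alpha>0$ if

$$0\le\min_{\mathbf B}f-\operatorname{lb}\mathbf F(\mathbf B)\le Kw(\mathbf B)^\alpha \tag{4}$$

for all boxes $\mathbf B\subset\mathbf X$. The definition by excess width in [10] implies (4). The exact range has every order.

We say that $\mathbf F$ is *exactly of order* $\alpha$ if, in addition, there are $K',t_0>0$ with

$$\min_{\mathbf B}f-\operatorname{lb}\mathbf F(\mathbf B)\ge K'w(\mathbf B)^\alpha\quad\text{whenever }\mathbf B\text{ meets }S(t_0). \tag{5}$$

Every $f$ has such extensions, for instance $f(\mathbf B)+[-Kw(\mathbf B)^\alpha,0]$. When the placement varies, $\mathbf F$ may vary with it, but $\alpha,K,K',t_0$ stay fixed.

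### The basic algorithm.

We use the method of [10] in $n$ variables, with the stopping rule of the experiments there. Arithmetic is exact.

**Algorithm 1.**

0. *Input $\mathbf X$, $\mathbf F$ and $\epsilon=2^{-j}$, where $j\ge1$.*
1. *Set $L:=\{\mathbf X\}$ and $\tilde f:=+\infty$.*
2. *Stop if all boxes in $L$ have width $\epsilon$. Otherwise remove from $L$ a wider box $\mathbf Y$, selected by any rule.*
3. *Set $\tilde f:=\min\{\tilde f,f(\operatorname{mid}\mathbf Y)\}$.*
4. *Bisect a longest edge of $\mathbf Y$, and put both halves of $\mathbf Y$ in $L$.*
5. *Discard each $\mathbf B\in L$ with $\operatorname{lb}\mathbf F(\mathbf B)>\tilde f$ (midpoint test). Return to 2.*

Let $N$ be the length of the final list, and let $\Delta$ be the final value of $\tilde f-f^*$.

## 2. A cluster which exact ranges do not remove

For degenerate minimizers in one variable, [10] recommends raising the order. In two variables this may not suffice. Take

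$$f(x,y)=x^2+y^4,\qquad\mathbf X=[-\tfrac13,\tfrac23]^2,$$

and let $\mathbf F$ be the exact range. If $f^*=0$ were known, a single box would remain.

However, the first coordinate of every midpoint lies in $-\frac13+\frac\epsilon2\mathbb Z$, so its absolute value is at least $\epsilon/6$. Hence $\tilde f\ge\epsilon^2/36$ throughout. No box meeting the segment $x=0$, $|y|\le\sqrt{\epsilon/6}$ can be discarded, and therefore

$$N\ge\sqrt{2/(3\epsilon)}.$$

We shall see that a generic rotation and translation reduce this to $\epsilon^{-1/3+o(1)}$, and no further.

## 3. Analysis of the cluster problem

### Conditions for a box to be kept or rejected.

Divide $\mathbf X$ into closed cubes of edge $\epsilon$, called *cells*. Let $M(t)$ be the number of cells meeting $S(t)$. Define a fine and a coarse lattice by

$$\Lambda_1=a+\tfrac\epsilon2R\,\mathbb Z^n,\qquad\Lambda_2=a+\epsilon R\big((1,\dots,1)+2\mathbb Z^n\big).$$

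**Lemma 1.** *Let $\mathbf X$ be admissible and let $\mathbf F$ have order $\alpha$.*

(i) *$M(\Delta)\le N\le M(\Delta+K\epsilon^\alpha)$. If (5) holds and $K'\epsilon^\alpha\le t_0$, then also $N\ge M(K'\epsilon^\alpha)$.*

(ii) *Suppose $S(t)\subset\mathbf X$. If $\Lambda_1$ misses $S(t)$, then $\Delta>t$. If $\Lambda_2$ meets $S(t)$, then $\Delta\le t$.*

*Part (i) remains true if $\tilde f$ is also lowered by other means, provided it stays at least $f^*$ and the midpoint test follows each change.*

*Proof.* In the coordinates of $\mathbf X$, every generated box is a product of dyadic intervals. Only edges of length at least $2\epsilon$ are bisected, so the final list consists of cells.

Let $\mathbf Q$ be a dyadic cube of edge $\epsilon$ or $2\epsilon$. When a box properly containing $\mathbf Q$ is bisected, one of its halves contains $\mathbf Q$. Thus, unless some box containing $\mathbf Q$ is discarded, $\mathbf Q$ is in the final list (edge $\epsilon$) or is selected in step 2 (edge $2\epsilon$).

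If a cell meets $S(\Delta)$, each box $\mathbf B$ containing it satisfies $\operatorname{lb}\mathbf F(\mathbf B)\le f^*+\Delta$. Since $\tilde f$ never increases, $\mathbf B$ is never discarded. If a cell meets $S(K'\epsilon^\alpha)$, then (5) gives $\operatorname{lb}\mathbf F(\mathbf B)\le f^*$, with the same consequence. Conversely, a cell in the final list has passed the last test, so it meets $S(\Delta+K\epsilon^\alpha)$ by (4). This proves (i).

All midpoints lie in $\Lambda_1$, which gives the first claim of (ii). A point $x\in\Lambda_2\cap S(t)$ is the midpoint of a dyadic cube of edge $2\epsilon$. If that cube is selected, step 3 makes $\tilde f\le f(x)$. Otherwise a box $\mathbf B\ni x$ is discarded, and at that time $\tilde f<\operatorname{lb}\mathbf F(\mathbf B)\le f(x)$. □

### Counting cells and midpoints.

We use five published results. Put $\gamma=n(n-1)/(n+1)$.

**(A)** In a subanalytic family of bounded sets, the volume is a polynomial in subanalytic functions of the parameters and logarithms of positive such functions ([3]; [2], Theorem 1.3).

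**(B)** A subanalytic function of one variable has a convergent Puiseux expansion as $t\to0^+$ (see [5]).

**(C)** The structure generated by the subanalytic sets and the exponential function is o-minimal. In particular, the members of a family definable in it have a uniformly bounded number of connected components (see [5]).

**(D)** For $n\ge2$, averaging over spheres of radius 1 is a bounded operator from $L^{(n+1)/n}(\mathbb R^n)$ to $L^{n+1}(\mathbb R^n)$ ([14], [18]).

**(E)** For $n\ge2$ there is $\theta\in(0,\gamma)$ such that the number of integer points in the open or closed ball of radius $\rho$ about $0$ differs from its volume by at most $C(1+\rho^\theta)$. One may take $\theta=0.64$ for $n=2$, $\theta=1.4$ for $n=3$, and $\theta=n-2+1/(n+1)$ for $n\ge4$ ([8], §§1–2).

From now on $f$ is tame. For $I\subset\{1,\dots,n\}$, let $\pi_I$ be the projection onto the coordinates in $I$. These are the fixed coordinates of $\mathbb R^n$, independent of the placement. Put $v_0=1$ and

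$$v_k(t)=\sum_{|I|=k}\operatorname{vol}_k\big(\pi_IS(t)\big),\qquad 1\le k\le n.$$

The same sums for $H(t)$ are positive and bounded for $t>0$. By (A) and (B), for small $t$ they are polynomials in $\log t$ whose coefficients are Puiseux series. Taking leading terms and using (3), we get

$$v_k(t)\asymp t^{\lambda_k}|\log t|^{m_k}\qquad(t\to0^+), \tag{6}$$

with rational $\lambda_k\ge0$ and integers $m_k\ge0$. Here $\lambda_0=m_0=0$. Also $\lambda_n>0$, since $v_n(t)\to\operatorname{vol}\mathcal X^*=0$. Define

$$\Phi(t,\epsilon)=\sum_{k=0}^n\epsilon^{-k}\,t^{\lambda_k}|\log t|^{m_k},\qquad\kappa(s)=\max_{0\le k\le n}(k-s\lambda_k). \tag{7}$$

For fixed $s>0$ we have $\Phi(\epsilon^s,\epsilon)=\epsilon^{-\kappa(s)+o(1)}$. For fixed $T>0$ and small $t$ we have $\Phi(Tt,\epsilon)\asymp\Phi(t,\epsilon)$.

The next lemma is a form of the Vitushkin–Ivanov entropy estimate; see [20]. We include its short proof.

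**Lemma 2.** *For all sufficiently small $t$, all $\epsilon$, and all placements with $S(t)\subset\mathbf X$, we have $M(t)\asymp\Phi(t,\epsilon)$. The constants do not depend on the placement.*

*Proof.* Let $\nu(E)$ be the least number of cubes of edge $\epsilon$ which cover $E$. Such a cube meets a bounded number of cubes of any grid of edge $\epsilon$. Hence the number of cubes of any such grid which meet $E$ is comparable to $\nu(E)$, and $M(t)\asymp\nu(S(t))$. By (3), it suffices to prove, for $H=H(t)$, that

$$\nu(H)\asymp\sum_I\epsilon^{-|I|}\operatorname{vol}_{|I|}(\pi_IH),$$

where the empty set $I$ contributes 1. The lower bound follows by projecting a cover.

For the upper bound, use the grid with vertices $u+\epsilon\mathbb Z^n$. A *flat of type $I$* is obtained by fixing each $x_i$, $i\in I$, at a value in $u_i+\epsilon\mathbb Z$. By (C), there is $b$ such that $H(t)\cap P$ has at most $b$ components, for every $t$ and every affine subspace $P$.

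For each grid cube meeting $H$, choose a closed face of least dimension which meets $H$. The cube itself is allowed. Let $P$ be the flat spanned by this face. Since $H$ misses the relative boundary of the face, its relative interior contains a whole component of $H\cap P$. Thus each flat arises from at most $b$ chosen faces. Each face belongs to at most $2^n$ cubes, so

$$\nu(H)\le2^nb\sum_I\#\big(\pi_IH\cap\pi_I(u+\epsilon\mathbb Z^n)\big).$$

Averaging over $u\in[0,\epsilon)^n$ completes the proof. □

We next show that the volume $v_n(t)$ governs whether the midpoints reach $S(t)$, however thin or curved this set becomes. Second moments for randomly placed lattices go back to Kendall [11], and related estimates over rotations, in higher dimensions, appear in [12]. We need a bound in every dimension which is uniform over the family $H(t)$.

**Lemma 3.** *Let $t$ be sufficiently small, and put $W=v_n(t)/\epsilon^n$.*

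(i) *For each $R$, the set of $a\in D$ for which $\Lambda_1$ meets $S(t)$ has measure at most $CW$.*

(ii) *The set of $(R,a)\in SO(n)\times D$ for which $\Lambda_2$ misses $S(t)$ has measure at most $CW^{-2/(n+1)}$.*

*Proof.* For fixed $R$, each condition is periodic in $a$, with a period cube of edge at most 1. The period cubes meeting $D$ have bounded total volume. It therefore suffices to bound probabilities with $a$ uniform on one period cube. The expected number of points of $\Lambda_1$ in $S(t)$ is then $2^nW$, which gives (i).

For (ii), put $E=H(t/C_0)/(2\epsilon)$ and $V=\operatorname{vol}E\asymp W$. Let

$$Z=\#\big(E\cap R(u+\mathbb Z^n)\big),$$

where $R\in SO(n)$ and $u\in[0,1)^n$ are independent and uniform. We must show that $\Pr(Z=0)\le CV^{-2/(n+1)}$, and we may assume $V\ge1$.

If $n=1$, then $E$ consists of at most $b$ intervals. Thus $Z>0$ whenever $V>b$, and the bound follows.

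Let $n\ge2$, let $\sigma$ be the uniform probability measure on the unit sphere, and put

$$g(\rho)=\int\operatorname{vol}\big(E\cap(E-\rho\omega)\big)\,d\sigma(\omega).$$

Then $0\le g\le V$ and $\int_{\mathbb R^n}g(|z|)\,dz=V^2$. Integrating first over $u$ and then over $R$ gives

$$\mathbb EZ=V,\qquad\mathbb EZ^2=V+\sum_{z\in\mathbb Z^n\setminus\{0\}}g(|z|).$$

Writing $J_s=\{\rho>0:g(\rho)>s\}$, we obtain

$$\operatorname{Var}Z=V+\int_0^V\Big(\#\{z\in\mathbb Z^n:|z|\in J_s\}-\operatorname{vol}\{z\in\mathbb R^n:|z|\in J_s\}\Big)\,ds. \tag{8}$$

We need two properties of $J_s$. First, it has a bounded number of components. To see this, let $G(t,\rho)$ be the $2n$-dimensional volume of

$$\{(x,z):\ x\in H(t),\ \ 0<|z|\le1,\ \ x+\rho z/|z|\in H(t)\}.$$

These sets form a subanalytic family. By (A) and (C), the sets $\{\rho>0:G(t,\rho)>s\}$ have a number of components bounded independently of $t$ and $s$. Since $g(\rho)$ is a positive multiple of $G(t/C_0,2\epsilon\rho)$, the same bound holds for $J_s$.

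Second, $J_s$ does not extend far. Apply (D) and Hölder's inequality to the indicator function of $E/\rho$. This gives

$$g(\rho)\le C\rho^n(V/\rho^n)^{2n/(n+1)}=CV\,(V^{1/n}/\rho)^\gamma .$$

Hence every $\rho\in J_s$ satisfies $\rho\le CV^{1/n}(V/s)^{1/\gamma}$.

Now apply (E) at the endpoints of each component of $J_s$. Since $\theta<\gamma$, formula (8) yields

$$\operatorname{Var}Z\le V+C\int_0^V\big(1+V^{\theta/n}(V/s)^{\theta/\gamma}\big)\,ds\le CV^{1+\theta/n}.$$

By Chebyshev's inequality,

$$\Pr(Z=0)\le CV^{\theta/n-1}\le CV^{\gamma/n-1}=CV^{-2/(n+1)}.\qquad\square$$

### Main theorems and corollaries.

Define the *critical order* and the corresponding level by

$$\alpha^*=\frac n{\lambda_n},\qquad\tau=\epsilon^{\alpha^*}|\log\epsilon|^{-m_n/\lambda_n}.$$

The set $S(\tau)$ has about the volume of one cell.

**Theorem 1.** *Let $f$ be tame, let $\mathbf F$ have order $\alpha$, and run Algorithm 1 with any selection rule.*

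(a) *For each $\eta>0$ there are $C_\eta,\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$,*

$$C_\eta^{-1}\,\Phi(\tau,\epsilon)\le N\le C_\eta\,\Phi(\max\{\tau,\epsilon^\alpha\},\epsilon) \tag{9}$$

*for all admissible placements outside a set of measure at most $\eta$. If $\mathbf F$ is exactly of order $\alpha$, then $\tau$ on the left may be replaced by $\max\{\tau,\epsilon^\alpha\}$, so the two bounds agree up to a constant factor.*

(b) *For almost every admissible placement, as $\epsilon\to0$,*

$$N\le\epsilon^{-\kappa(\min\{\alpha,\alpha^*\})+o(1)}, \tag{10}$$

*with equality if $\mathbf F$ is exactly of order $\alpha$ or if $\alpha\ge\alpha^*$.*

(c) *For every $R$, and almost every $a$ such that $(R,a)$ is admissible,*

$$N\ge\epsilon^{-\kappa(\alpha^*)+o(1)}. \tag{11}$$

*This holds even when $\mathbf F$ is the exact range.*

*Proof.* (a) The admissible placements are the increasing union, over $q=1,2,\dots$, of the sets on which $S(1/q)\subset\mathbf X\subset D$. All lie in $SO(n)\times D$, which has finite measure. Excluding a set of measure at most $\eta/2$, we may therefore fix $q$.

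For fixed $T>0$, we have $|\log(T\tau)|/|\log\epsilon|\to\alpha^*$. So (6) gives, for $\epsilon$ small enough in terms of $T$,

$$cT^{\lambda_n}\le v_n(T\tau)/\epsilon^n\le CT^{\lambda_n},$$

where $c$ and $C$ do not depend on $T$. Apply Lemma 3(i) at level $\tau/T$ and Lemma 3(ii) at level $T\tau$. By Lemma 1(ii),

$$\tau/T<\Delta\le T\tau$$

outside a further set of measure at most $C(T^{-\lambda_n}+T^{-2\lambda_n/(n+1)})$. Fix $T$ so large that this is at most $\eta/2$. Lemma 1(i) now gives

$$M(\tau/T)\le N\le M\big((T+K)\max\{\tau,\epsilon^\alpha\}\big),$$

and Lemma 2 gives (9). Under (5), the same two lemmas also give

$$N\ge M(K'\epsilon^\alpha)\ge c\,\Phi(\epsilon^\alpha,\epsilon) \tag{12}$$

for small $\epsilon$. This proves the last assertion of (a).

(c) Fix $0<\delta<\alpha^*$. At the level $t=\epsilon^{\alpha^*+\delta}$ we have $W=\epsilon^{\delta\lambda_n+o(1)}$. The bounds in Lemma 3(i) are thus summable over $\epsilon=2^{-j}$. By the Borel–Cantelli lemma and Lemma 1(ii), for each $R$ and almost every admissible $a$ we have $\Delta>\epsilon^{\alpha^*+\delta}$ for all small $\epsilon$. Lemmas 1 and 2 give

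$$N\ge\epsilon^{-\kappa(\alpha^*+\delta)+o(1)}.$$

Let $\delta\to0$ along a sequence, and use the continuity of $\kappa$.

(b) At the level $t=\epsilon^{\alpha^*-\delta}$ we have $W=\epsilon^{-\delta\lambda_n+o(1)}$, so the bounds in Lemma 3(ii) are summable. Hence, for almost every admissible placement, $\Delta\le\epsilon^{\alpha^*-\delta}$ for all small $\epsilon$. Lemmas 1 and 2 give

$$N\le\epsilon^{-\kappa(\min\{\alpha,\alpha^*-\delta\})+o(1)}.$$

Letting $\delta\to0$ proves (10). Equality follows from (11) when $\alpha\ge\alpha^*$, and from (12) when $\alpha<\alpha^*$ and (5) holds. □

The obstruction in (11) comes from the upper bound. It can be removed by *diving*, a familiar heuristic in integer programming. The following version uses neither derivatives nor the value of $K$.

**Algorithm 2.** *Run Algorithm 1, always selecting a widest box. For each $\delta=\frac12,\frac14,\dots,\epsilon$, when step 2 is first reached with all boxes of width $\delta$, insert the following steps before it.*

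1. *Let $\mathbf B$ be a copy of a box in $L$ with least $\operatorname{lb}\mathbf F$.*
2. *While $f(\operatorname{mid}\mathbf B)-\operatorname{lb}\mathbf F(\mathbf B)>\delta^\alpha$, divide $\mathbf B$ into $2^n$ equal cubes and replace it by one with least $\operatorname{lb}\mathbf F$.*
3. *Set $\tilde f:=\min\{\tilde f,f(\operatorname{mid}\mathbf B)\}$, and apply the midpoint test to $L$.*

**Theorem 2.** *Let $f$ be tame, let $\mathbf X$ be any admissible cube, and let $\mathbf F$ have order $\alpha$.*

(a) *Suppose that Algorithm 1, possibly with other upper bounds as in Lemma 1, ends with $\Delta\le A\epsilon^\alpha$ for a constant $A$. Then $N=O(\Phi(\epsilon^\alpha,\epsilon))$ as $\epsilon\to0$. If $\mathbf F$ is exactly of order $\alpha$, then*

$$N\asymp\Phi(\epsilon^\alpha,\epsilon)=\epsilon^{-\kappa(\alpha)+o(1)}.$$

(b) *Algorithm 2 meets this hypothesis with $A=1+K/(1-2^{-\alpha})$. If $f$ is Hölder continuous, the inserted steps use $O(|\log\epsilon|^2)$ evaluations of $f$ and $\mathbf F$ in all.*

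*Proof.* By Lemma 1(i), $N\le M((A+K)\epsilon^\alpha)$. Lemma 2 and (12) give (a).

For (b), let $\mathbf B_0,\mathbf B_1,\dots$ be the successive cubes of one dive, so that $w(\mathbf B_i)=2^{-i}\delta$. Some box in $L$ contains a global minimizer. Hence $\operatorname{lb}\mathbf F(\mathbf B_0)\le f^*$, and (4) gives $\min_{\mathbf B_0}f\le f^*+K\delta^\alpha$.

Likewise, one subcube of $\mathbf B_i$ contains a minimizer of $f$ over $\mathbf B_i$. Hence $\operatorname{lb}\mathbf F(\mathbf B_{i+1})\le\min_{\mathbf B_i}f$, and

$$\min_{\mathbf B_{i+1}}f\le\min_{\mathbf B_i}f+K(2^{-i-1}\delta)^\alpha .$$

Summing, we get $\min_{\mathbf B_i}f\le f^*+K\delta^\alpha/(1-2^{-\alpha})$ for every $i$.

The quantity tested in the loop is at most the oscillation of $f$ on $\mathbf B_i$ plus $Kw(\mathbf B_i)^\alpha$. This tends to zero, so the loop ends, and it ends with $f(\operatorname{mid}\mathbf B)\le f^*+A\delta^\alpha$. The last dive has $\delta=\epsilon$, so $\Delta\le A\epsilon^\alpha$.

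If $f$ is Hölder continuous, each loop has $O(|\log\delta|)$ passes. There are $j$ dives, which gives the stated cost. □

Estimating the cluster by volume amounts to keeping only the term $k=n$ of $\Phi$. For smooth functions this is justified up to order 2.

**Corollary 1.** *Let $f$ be tame and $C^2$, with $\mathcal X^*$ interior to $D$, and let $\mathbf F$ have order $\alpha\le2$. For every admissible cube, Algorithm 1 leaves*

$$N=O\big(\epsilon^{\alpha\lambda_n-n}|\log\epsilon|^{m_n}\big)$$

*boxes. This order is attained if $\mathbf F$ is exactly of order $\alpha$.*

*Proof.* For $x$ near $\mathcal X^*$ and small $d$, Taylor's theorem gives $f(x+d)+f(x-d)\le2f(x)+C|d|^2$. Since $f(x-d)\ge f^*$,

$$f(x+d)-f^*\le2\big(f(x)-f^*\big)+C|d|^2. \tag{13}$$

A point of $\Lambda_2$ lies within $\sqrt n\,\epsilon$ of a minimizer. Thus $\Delta=O(\epsilon^2)$ by Lemma 1(ii), and Theorem 2(a) applies.

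By (13), every cell meeting $S(\epsilon^\alpha)$ lies in $S(C\epsilon^\alpha)$. Hence $M(\epsilon^\alpha)\le\epsilon^{-n}v_n(C\epsilon^\alpha)$. By Lemma 2, $\Phi(\epsilon^\alpha,\epsilon)$ is therefore comparable to its last term. □

The next corollary replaces the threshold 2 of [10] by the two thresholds $\alpha^*$ and $p$.

**Corollary 2.** *Let $f$ be tame, let $\mathcal X^*$ be finite, and let $\mathbf F$ have order $\alpha$. There is $p\ge\alpha^*$, the Łojasiewicz exponent, such that*

$$\min\{f(x)-f^*:x\in D,\ \operatorname{dist}(x,\mathcal X^*)=\rho\}\asymp\rho^p\qquad(\rho\to0^+).$$

*The following hold for admissible placements.*

1. *If $\alpha<p$ and $\mathbf F$ is exactly of order $\alpha$, then $N\ge c\,\epsilon^{\alpha/p-1}$ for small $\epsilon$, even if $f^*$ is known.*
2. *If $\alpha\ge p$, Algorithm 2 leaves a bounded number of boxes.*
3. *If $\alpha\ge p=\alpha^*$, the upper bound (9) for Algorithm 1 stays bounded as $\epsilon\to0$.*
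4. *If $\alpha^*<p$, then for every $R$ and almost every $a$, Algorithm 1 leaves $N\ge\epsilon^{\alpha^*/p-1+o(1)}$ boxes, however large $\alpha$ is.*

*For $n=1$ we always have $\alpha^*=p$.*

*Proof.* The corresponding minimum of $h$ is a positive subanalytic function of $\rho$ which tends to zero. So $p$ exists by (B).

For small $t$, the set $S(t)$ lies within $Ct^{1/p}$ of $\mathcal X^*$. Hence $v_k(t)\le Ct^{k/p}$. It follows that $\alpha^*\le p$, and that $\Phi(t,\epsilon)=O(1)$ for $t\le\epsilon^p$. This gives statements 2 and 3.

Conversely, the image of $H(t)$ under $\operatorname{dist}(\cdot,\mathcal X^*)$ contains $[0,ct^{1/p}]$. This map is 1-Lipschitz, and $H(t)$ has at most $b$ components. So one component has diameter at least $ct^{1/p}/b$. One of its coordinate projections is an interval of length at least $ct^{1/p}/(b\sqrt n)$. Thus $v_1(t)\asymp t^{1/p}$ and $\lambda_1=1/p$, which gives the last assertion. Keeping the term $k=1$ in (12) and in (11) gives statements 1 and 4. □

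For analytic functions, a singular but nonzero Hessian is enough to produce an unbounded cluster.

**Corollary 3.** *Let $f$ be analytic near $D$, with a unique global minimizer $x^*$ interior to $D$. Suppose that the Hessian at $x^*$ has rank $r$, where $0<r<n$. Then for every $R$ and almost every admissible $a$, Algorithm 1 leaves*

$$N\ge\epsilon^{-r(n-r)/(n+r)+o(1)}$$

*boxes, with an extension of any order. For each $n$ and $r$, the exponent is best possible.*

*Proof.* On the kernel of the Hessian, the quadratic Taylor term vanishes. The cubic term vanishes there too, since it is odd and $x^*$ is a minimizer. For small $z$ in the kernel and small $y$ orthogonal to it, (13) therefore gives

$$f(x^*+z+y)-f^*\le C(|z|^4+|y|^2).$$

Hence $v_n(t)\ge ct^{(n-r)/4+r/2}$, and so $\alpha^*\ge4n/(n+r)$.

The Hessian is positive semidefinite of rank $r$, so it has a positive definite principal submatrix on some index set $I$ of size $r$. On a ball about $x^*$, the eigenvalues of this submatrix are at least some $\mu>0$. The ball contains $S(t)$ for small $t$. If $x,x'\in S(t)$ differ only in the coordinates in $I$, then

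$$f^*\le f\big(\tfrac12(x+x')\big)\le f^*+t-\tfrac\mu8|x-x'|^2 .$$

Thus these slices of $S(t)$ have diameter $O(t^{1/2})$. By Fubini's theorem, $v_n(t)\le Ct^{r/2}v_{n-r}(t)$, so $\lambda_{n-r}\le\lambda_n-r/2$. Consequently

$$\kappa(\alpha^*)\ge n-r-\alpha^*\Big(\lambda_n-\frac r2\Big)=r\Big(\frac{\alpha^*}2-1\Big)\ge\frac{r(n-r)}{n+r}.$$

Now apply Theorem 1(c).

For $f=\sum_{i\le r}x_i^2+\sum_{i>r}x_i^4$, formula (14) below gives $\kappa(\alpha^*)=r(n-r)/(n+r)$. Theorem 1(b) then shows that the exponent is attained. □

### Remarks.

*Remark 1.* When all minimizers are interior with positive definite Hessians, $\lambda_k=k/2$ and $m_k=0$. Then $\alpha^*=2$ and $\kappa(\alpha)=n\max\{0,1-\alpha/2\}$, which is the exponent in [6] and [10].

*Remark 2.* In one variable, the constant in (2) can also be kept. Let $x^*$ be the unique minimizer, interior to $\mathbf X$, with $f''\ge\mu>0$ near it. Let $x^-\le x^*\le x^+$ be consecutive points of $\Lambda_2$. They are endpoints of cells and are $2\epsilon$ apart.

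For small $\epsilon$, Lemma 1(ii) gives $\tilde f\le f(x^\pm)$. Also $f(x^\pm\pm s)\ge f(x^\pm)+\mu s^2/2$ for small $s\ge0$. So $S(\Delta+K\epsilon^\alpha)$ extends at most $\sqrt{2K\epsilon^\alpha/\mu}$ beyond $[x^-,x^+]$, and

$$N\le2\left\lfloor\sqrt{2K/\mu}\;\epsilon^{\alpha/2-1}\right\rfloor+4 .$$

Dropping the assumptions of [10] on the upper bound and on the position of $x^*$ thus adds only two intervals to the bound.

*Remark 3.* The exceptional sets in Theorem 1 cannot be omitted. If a midpoint is a minimizer, then $\Delta=0$ for small $\epsilon$, and (11) may fail.

Nor does (10) hold for every fixed $R$. Take $f=x^2+y^4$, let $R$ be the identity, and use exact ranges. By the Borel–Cantelli lemma, for almost every $a$ and all large $j$, every point of $\Lambda_1$ has $|x|\ge\epsilon/j^2$. The argument of §2 gives $N\ge\epsilon^{-1/2+o(1)}$, whereas $\kappa(\alpha^*)=1/3$.

*Remark 4.* Outside Remark 2, our bounds on $N$ have unspecified constants depending on $f$ and $n$. They do not replace the explicit thresholds for $K$ which [19] gives in the nondegenerate case.

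## 4. Worked examples

The tables are derived from the theorems and are not machine results. In each, $\mathbf F$ is exactly of order $\alpha$.

**Example 1.** Let $f=\sum_ic_iy_i^{p_i}$, where $c_i>0$, the exponents $p_1\ge\dots\ge p_n$ are positive even integers, and $y$ is an invertible linear function of $x$.

If $y=x$, then $S(t)$ lies between two boxes with edges comparable to $t^{1/p_i}$. Hence $\lambda_k=1/p_1+\dots+1/p_k$, and

$$\kappa(s)=\sum_{i=1}^n\max\{0,1-s/p_i\},\qquad\alpha^*=\frac n{1/p_1+\dots+1/p_n}. \tag{14}$$

A linear change of variables alters volumes and covering numbers by bounded factors. By Lemma 2, (14) therefore holds in general.

In particular, Powell's singular function

$$(x_1+10x_2)^2+5(x_3-x_4)^2+(x_2-2x_3)^4+10(x_1-x_4)^4$$

has $\alpha^*=8/3$. Table 1 gives the exponent of $1/\epsilon$ in $N$. Halving each entry gives the table for $x^2+y^4$.

| | $\alpha=1$ | $\alpha=2$ | $\alpha=3$ | $\alpha\ge4$ |
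|---|---|---|---|---|
| volume estimate, $\max\{0,n-\alpha\lambda_n\}$ | 5/2 | 1 | 0 | 0 |
| Algorithm 2, or $f^*$ known | 5/2 | 1 | 1/2 | 0 |
| Algorithm 1, almost every admissible placement | 5/2 | 1 | 2/3 | 2/3 |

Table 1.

At order 3 the three rows all differ. The volume estimate predicts no cluster, although there is one even when $f^*$ is known.

**Example 2.** Let $f=x^2y^2+x^6+y^6$, whose Hessian vanishes at the minimizer. Up to a constant factor in $t$, the set $S(t)$ is given by $|x|,|y|\le t^{1/6}$ and $|xy|\le t^{1/2}$. Hence

$$v_1(t)\asymp t^{1/6},\qquad v_2(t)\asymp t^{1/2}|\log t|.$$

With $\ell=|\log\epsilon|$, we get $\alpha^*=4$ and $\tau=\epsilon^4/\ell^2$. Table 2 gives $N$ up to constant factors.

| | $\alpha=2$ | $\alpha=3$ | $\alpha=4$ | $\alpha=5$ | $\alpha\ge6$ |
|---|---|---|---|---|---|
| Algorithm 2 | $\epsilon^{-1}\ell$ | $\epsilon^{-1/2}\ell$ | $\epsilon^{-1/3}$ | $\epsilon^{-1/6}$ | $1$ |
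| Algorithm 1, in the sense of Theorem 1(a) | $\epsilon^{-1}\ell$ | $\epsilon^{-1/2}\ell$ | $\epsilon^{-1/3}$ | $(\epsilon\ell)^{-1/3}$ | $(\epsilon\ell)^{-1/3}$ |

Table 2.

## 5. Conclusions and future work

For tame objectives, the size of the cluster is governed by the projections of the sublevel sets in all dimensions. For methods which discard boxes only by comparing bounds, this has three consequences.

1. With midpoint upper bounds and a generic initial cube, raising the order beyond $\alpha^*$ does not improve the exponent.
2. One dive at each level gives the same order of bound on the cluster as knowledge of $f^*$.
3. With finitely many minimizers and these dives, an extension exactly of order $\alpha$ leaves a bounded cluster if and only if $\alpha$ is at least the Łojasiewicz exponent.

For a prescribed rotation, we have not determined the exact exponent of Algorithm 1 in general; Remark 3 shows that it can exceed the generic one. General constraints, as in [9], and acceleration by monotonicity tests or interval Newton steps also remain to be treated.
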